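# MOT: Learning Every Compact Symmetry from Finite and Noisy Invariant Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant pairs show a learner which variation to ignore. GRIT (Bai et al., 2025) converts them into an out-of-distribution (OOD) guarantee when that variation forms a linear subspace, and leaves nonlinear stable features open. We treat the case in which the unstable variation is an arbitrary unknown compact group of orthogonal transformations of $\mathbb R^d$, and the transformation behind each pair is hidden. Our estimator, Minimal Orbit Training (MOT), recovers **every** orbit of the group from $\widetilde O(d^6)$ pairs, times a coverage factor. It tolerates inverse-polynomial adversarial noise and outliers. A Lipschitz predictor pooled over the estimated orbits is then robust to all shifts along the group, including at inputs far from every observed pair. The main step is a rigidity theorem: an orthogonal map that nearly preserves most of a typical orbit nearly preserves all of every orbit, with a loss polynomial in $d$. We also show that nearly $d^2$ pairs are necessary, that fixed Gaussian noise cannot be averaged out at a polynomial rate, and that the general problem is computationally hard under learning with errors. For pairs made by small transformations, we give a polynomial-time learner that works at any level of independent, centered noise.

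## 1 Introduction

A predictor can fail after deployment because it relies on conditions that only happened to accompany the label in training. Invariant pairs, which show the same content under two conditions, expose this dependence without any target data. Bai et al. (2025) propose them as a general interface for supplying robustness knowledge. Their method, GRIT, estimates an unstable subspace from pair differences and removes it. They identify nonlinear stable features as the deeper remaining problem.

Many basic nuisances already lie outside the subspace model. Examples are rotating a point cloud, relabeling a graph, shifting a periodic signal, and changing the phases of its components. In each case a compact group acts on the features. The stable information is the *orbit* of the input, which may be curved or have exponentially many components. Removing the span of the pair differences can then remove every feature.

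Two difficulties arise when the group is unknown. A pair $(x,gx)$ generally does not determine $g$, so the learner sees no group elements. Moreover, pairs test invariance only at typical points, whereas a shift may move all test data into a set of exponentially small probability. We ask: **Can polynomially many noisy pairs protect a predictor against every shift generated by an arbitrary unknown compact symmetry?**

They can. The paper makes three contributions:

1. **A finite-pair guarantee for every compact symmetry.** MOT recovers all orbits of any closed subgroup of $O(d)$ from a number of pairs that is polynomial in $d$ and polylogarithmic in the accuracy (Theorem 2). It needs no candidate list and no bound on the group's order, dimension, or degrees of invariants. The resulting predictor matches the target-risk bound of a learner that knows the group, up to the recovery error.
2. **A rigidity theorem for orbits.** Agreement at typical points forces agreement everywhere, with explicit constants that do not depend on the group (Theorem 1).
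3. **Limits, and an efficient regime.** We prove lower bounds on pair count, noise, and computation (Propositions 2–4). The last two obstacles disappear for small transformations (Theorem 3).

## 2 Problem Setup: Orbit Stability and Pair Information

Features lie in the closed unit ball $B\subset\mathbb R^d$, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C,c$ for positive absolute constants. All groups are closed subgroups of $O(d)$, and $\mu_H$ is the Haar probability measure of $H$. Define

$$
d_H(z,z')=\min_{h\in H}|z-hz'|,\qquad D_H(u)=\max_{|z|=1}d_H(uz,z)\quad(u\in O(d)).
$$

The orbit distance $d_H$ is a pseudometric bounded by Euclidean distance, and $D_H(uv)\le D_H(u)+D_H(v)$. Different groups can have the same orbits, so we measure error by

$$
\Delta(G,H)=\max\Big\{\max_{g\in G}D_H(g),\ \max_{h\in H}D_G(h)\Big\}.
$$

This is the largest Hausdorff distance between $Gz$ and $Hz$ over all $z\in B$.

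**Assumption 1 (Orbit stability).** There is a group $G$ such that the conditional distribution of the label $y\in\{-1,1\}$ given the orbit $Gz$ is the same in the source $p$ and in every target $q$.

For unit-norm features, the stability assumption of Bai et al. is the case $G=O(\mathcal U)$, where $\mathcal U$ is their unstable subspace.

**What the pairs must supply.** The clean pairs $(x_j,x_j')$, $j\le k$, are independent draws from a law $\pi$ on $B\times B$ with $x_j'\in Gx_j$. We call the first endpoint the *anchor* and denote its law by $\rho$. This law need not be related to $p$ or $q$. Fix $J,L\ge1$ and $\nu,\beta\in(0,1/2)$.

**Assumption 2 (Spread and coverage).**

(a) The law $\rho$ has a density, and $|\int\operatorname{div}V\,d\rho|\le J\sup|V|$ for every bounded smooth vector field $V$.

(b) There are an integer $\ell\le L$, random points $X_0,\dots,X_\ell$, and a random $g$ with $(X_0,g)\sim\rho\otimes\mu_G$, such that

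$$
\sum_{i=1}^{\ell}\operatorname{Law}(X_{i-1},X_i)\le L\pi,\qquad \mathbb P(|X_\ell-gX_0|>\nu)\le\beta .
$$

By the divergence theorem, (a) holds with $J=d/\tau$ for any mixture of uniform distributions on balls of radius $\tau$. One small ball suffices. Some spread is needed, since pairs confined to an invariant subspace say nothing about the action on its complement.

Part (b) says that short chains of plausible pairs traverse the orbit. It covers three common designs:

- If the partner is uniform on the anchor's orbit, then $L=1$. We call these *Haar pairs*.
- The partner's conditional law may be any law that dominates $1/L$ times the uniform one.
- If $\rho$ is $G$-invariant and each pair applies an independent random generator, then $L$ can be the mixing time of the generators. For example, lazy random swaps of two coordinates cover all $d!$ permutations with $L=O(d\log(d/\beta))$ (Diaconis and Shahshahani, 1981).

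**Assumption 3 (Adversarial pair noise).** The learner observes $(z_j,z_j')$, where $|z_j-x_j|\le\nu$ and $|z_j'-x_j'|\le\nu$ for all but at most $\beta k$ indices.

The errors may be biased and may depend on the entire sample. The remaining pairs are arbitrary.

## 3 MOT: Estimating and Pooling over Unstable Orbits

If $G$ were known, any score $f$ could be made invariant by pooling it over orbits. For a group $H$, write $f^H(z)=\max_{h\in H}f(hz)$. MOT pools over an estimated group. Its inputs are the pairs and the parameters $L,\nu,\beta$.

**Screen, select, pool, fit.** First keep the groups that explain the pairs:

$$
\mathcal V=\big\{H:\ d_H(z_j,z_j')>2\nu\text{ for at most }\beta k\text{ indices }j\big\}.
$$

Next measure how often $H$ moves an anchor away from its $H'$-orbit:

$$
\widehat e(H,H')=\frac1k\sum_{j=1}^k\mu_H\{h:\ d_{H'}(hz_j,z_j)>9L\nu\}.
$$

Call $\widehat G\in\mathcal V$ *minimal* if $\widehat e(\widehat G,H')\le14L\beta$ for every $H'\in\mathcal V$. MOT selects any minimal group. It then minimizes empirical risk over $\{f^{\widehat G}:f\in\mathcal F\}$ for a chosen class $\mathcal F$.

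**Relationship to GRIT.** Explaining the pairs is not enough: $O(d)$ explains them while retaining only the norm of the input. Minimality therefore plays the role of rank selection. As in GRIT, pair processing uses no labels, so one estimate serves every task with the same nuisance group.

## 4 Theoretical Analysis

We use logistic risk $R_p(f)=\mathbb E_p\log(1+e^{-yf(z)})$, with empirical version $R_n$ on $n$ labeled source examples. Proofs are in Appendices A–C.

### 4.1 What orbit recovery controls under distribution shift

We adapt the bridge of Bai et al. Let $\breve q$ combine the source law of $(Gz,y)$ with the target conditional law of $z$ given $(Gz,y)$, using a fixed version supported on the orbit. Put $C_{\rm br}(f)=|R_q(f)-R_{\breve q}(f)|$. Under Assumption 1, this term reflects only a change in the distribution of orbits. It is zero whenever $q$ is obtained by applying elements of $G$ to source examples. Those elements may depend on the example, its label, and the fitted predictor.

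**Proposition 1 (From orbit error to target risk).** Let $\mathcal F$ consist of $\Lambda$-Lipschitz functions on $B$, and let $\Gamma_n=\sup_{f\in\mathcal F}|R_n(f^G)-R_p(f^G)|$. Every empirical risk minimizer $\widehat f$ over $\{f^{\widehat G}:f\in\mathcal F\}$ satisfies, simultaneously for all targets $q$,

$$
R_q(\widehat f)\le\underbrace{\inf_{f\in\mathcal F}R_p(f^G)}_{(1)}+\underbrace{C_{\rm br}(\widehat f)}_{(2)}+\underbrace{2\Gamma_n}_{(3)}+\underbrace{3\Lambda\,\Delta(G,\widehat G)}_{(4)} .
$$

Terms (1)–(3) are stable prediction risk, bridge shift, and labeled-sample error. They also appear when $G$ is known. Term (4) is the cost of learning the invariance. It involves the worst point of the worst orbit, which the pairs will typically never visit.

### 4.2 When do typical orbits determine all orbits?

A Lipschitz function on $B$ can vanish outside a set of exponentially small volume and still have constant size somewhere. The next result shows that orbit displacement cannot behave this way.

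**Theorem 1 (Orbit rigidity).** Let $\rho$ be a law on $B$ satisfying Assumption 2(a). Let $r\in(0,1]$, and let $N\ge2d^2\log(3/r)$ be an integer. For arbitrary groups $G,H$, draw $x\sim\rho$, $g\sim\mu_G$, and $h\sim\mu_H$ independently.

(i) If $u\in O(d)$ satisfies $\mathbb P(d_G(ugx,x)>r)\le1/(10N)$, then
$$D_G(u)\le18\sqrt{JNr}.$$

(ii) If $\mathbb P(d_H(gx,x)>r)$ and $\mathbb P(d_G(hx,x)>r)$ are both at most $1/(60N)$, then
$$\Delta(G,H)\le51\sqrt{JNr}.$$

The proof has two parts. First, each orbit is traced out by the gradient of an invariant convex function. Closeness of convex functions implies closeness of their gradients, which transfers information from typical orbits to *most points of every orbit*. Second, a random walk alternating between $u$ and $G$ has only $O(d^2\log(3/r))$ entropy to gain at resolution $r$. At some step it must therefore blur the difference between a prescribed starting point and a random point of the same orbit. This gives *all points*.

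Some loss in dimension is unavoidable. Let $G=O(d-1)$ fix $e_1$, and let $u$ swap the first two coordinates. A typical point of $B$ moves by $O(d^{-1/2})$ in orbit distance, while $e_1$ moves by $\sqrt2$.

### 4.3 Finite-pair guarantee for MOT

**Theorem 2 (Every compact symmetry is learnable).** Let $G$ be any closed subgroup of $O(d)$, and put $N=\lceil2d^2\log(3/\nu)\rceil$. Suppose Assumptions 2–3 hold with $\beta\le1/(2000LN)$. If $\eta\in(0,1)$ and

$$
k\ge\frac C\beta\Big(d^4\log^2\frac{3d}\nu+\log\frac1\eta\Big),
$$

then, with probability at least $1-\eta$, a minimal group exists and every minimal group satisfies

$$
\Delta(G,\widehat G)\le200\sqrt{JLN\nu}.
$$

On this event, term (4) of Proposition 1 is at most $600\Lambda\sqrt{JLN\nu}$ for all sources, targets, and $\Lambda$-Lipschitz classes.

Take $\beta=1/(2000LN)$. Error $\varepsilon$ is then achieved with

$$
k=\widetilde O(Ld^6)\quad\text{pairs, at noise levels up to}\quad\nu=\widetilde\Omega\Big(\frac{\varepsilon^2}{JLd^2}\Big).
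$$

The accuracy and $J$ enter the pair count only through logarithms. In particular, Haar pairs anchored in one ball of inverse-polynomial radius determine the invariance on the whole feature space.

The next three results limit how far this guarantee can be improved. In each, the anchors are uniform on $B$, the clean pairs are Haar pairs, and there are no outliers.

**Proposition 2 (Pair count).** For all sufficiently large $d$ and every $\nu\in(0,1/2)$, an estimator that achieves $\Delta\le1/8$ with probability $2/3$, for every group and all noise of size $\nu$, needs $k\ge c\,d^2/\log(3/\nu)$ pairs.

**Proposition 3 (Noise averages out only logarithmically).** Let $d=2$. Suppose anchors are observed exactly and partners receive independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$ known. For every $k$ and every estimator, there is a group for which, with probability at least $4/9$,

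$$
\Delta(G,\widehat G)\ge\frac13\min\Big\{\frac{\sigma}{\sqrt{\log(10k)}},\ \frac1{\log(10k)}\Big\}.
$$

Thus GRIT's $k^{-1/2}$ rate at fixed noise has no analogue for general groups. A small-noise requirement is necessary for polynomial sample complexity.

The computational limit uses binary-secret learning with errors (LWE), in the following form. For every integer $b\ge1$, there are a modulus $K=\operatorname{poly}(n)$ with $K\ge n^b$ and an efficiently samplable integer error $e$ with $|e|\le Kn^{-b}$ such that, for a uniform secret $s\in\{0,1\}^n$, polynomially many samples $(a,\langle a,s\rangle+e)$ with $a$ uniform in $\mathbb Z_K^n$ are indistinguishable from uniform in polynomial time. Brakerski et al. (2013) and Micciancio (2018) derive binary-secret hardness from standard LWE (Regev, 2009).

**Proposition 4 (Computation).** Assume binary-secret LWE and fix an integer $b\ge1$. No polynomial-time algorithm solves the following task with probability $2/3$ for all groups. The input consists of pairs with noise $\nu=d^{-b}$ and a unit vector $z$ whose orbit contains a point at distance at least $\sqrt2$ from $z$. The output must be a point $z'$ with $|z'-z|\ge1$ and $d_G(z',z)\le d^{-2}$.

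The task asks for just one nontrivial augmentation of a given input. For $b\ge8$ and large $d$, Theorem 2 solves it from polynomially many pairs. This is a statistical–computational gap.

### 4.4 Guarantee for small transformations

Small transformations permit an efficient nonlinear version of GRIT's covariance step. Regress $\delta_j=z_j'-z_j$ and $\delta_j\delta_j^\top$ on the monomials of degree at most two in $z_j$. Let $\widehat a(z)$ be the homogeneous linear part of the first fit, and let $\widehat Q(z)$ be the homogeneous quadratic part of the second. Let $\widehat S(z)$ be the positive semidefinite part of $\widehat Q(z)-\widehat a(z)\widehat a(z)^\top$.

Define a random walk on the unit sphere by

$$
z\longmapsto\frac{z+\zeta}{|z+\zeta|},\qquad \zeta=\widehat a(z)\pm\sqrt{\operatorname{tr}\widehat S(z)}\;e .
$$

The sign is uniform, and $e$ is drawn from an orthonormal eigenbasis of $\widehat S(z)$ with probability proportional to its eigenvalue. The second term is zero if $\widehat S(z)=0$.

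**Theorem 3 (Polynomial-time orbit sampling).** Let $\varepsilon\in(0,1)$. Suppose $z_j'=g_jz_j+\xi_j$, where $z_j\sim\rho$, $g_j\sim\kappa$, and the identically distributed noises $\xi_j$ are all independent. Assume that:

- $\mathbb E\xi=0$ and $\mathbb E|\xi|^4\le\sigma^4$;
- under $\rho$, the monomials of degree at most two have second-moment matrix at least $\lambda I$, with $\lambda>0$;
- $\kappa$ is supported on $\{g\in G:\|g-I\|\le t\}$;
- a product of $\ell\ge1$ independent draws from $\kappa$ can be coupled to a Haar element of $G$ at expected distance at most $\varepsilon$, and $\ell t^3\le c\,\varepsilon^3/d$.

Then $k=\operatorname{poly}(d,1/t,1/\lambda,1+\sigma)$ pairs suffice for the following to hold with probability $0.9$. From every unit vector $z$, the law of the walk after $\ell$ steps is within Wasserstein-1 distance $4\varepsilon$ of the uniform law on $Gz$. Fitting and sampling take time polynomial in $d,k,\ell$.

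In the diffusive regime $\ell=T/t^2$, the last condition reads $t\le c\varepsilon^3/(dT)$. The noise may be large, with unknown covariance. Averaging a $\Lambda$-Lipschitz score over the walk, rescaled to radius $|z|$, approximates its orbit average within $4\Lambda\varepsilon$ everywhere on $B$. Proposition 1 therefore also holds for this mean pooling, with $4\varepsilon$ in place of $\Delta$.

## 5 Related Work

**Robust learning from paired observations.** Consistency methods penalize variation within pairs (Heinze-Deml and Meinshausen, 2021; Mahajan et al., 2021), and Bai et al. (2025) give finite-pair bounds for an unstable subspace. Von Kügelgen et al. (2021) identify content under general nonlinear mixing, at the population level. HaoChen et al. (2021) bound average error on the augmentation distribution. Our guarantee is finite-sample and uniform over inputs and nuisance shifts. PAC analyses of transformation invariance take the transformations as given (Shao et al., 2022; Montasser et al., 2024).

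**Discovering symmetries.** Learning Lie groups from transformed pairs goes back to Rao and Ruderman (1999); see also Cohen and Welling (2014). Ennes and Tinarrage (2023) recover a representation of a given compact group from a sampled orbit. Christie and Aston (2024) select subgroups for nonparametric regression. Soleymani et al. (2026) efficiently find a bounded-index subgroup of a known finite group, and Li (2026) learns one fixed group element from its action. Mixon and Vose (2024) recover a finite group from complete, exact, generic orbits and ask for estimators that are stable to noise. Theorem 2 gives such an estimator for the orbit structure, using two points per observed orbit. We know of no earlier result that recovers all orbits of an arbitrary compact subgroup of $O(d)$ from polynomially many noisy samples.

**Sources of the proof techniques.** The invariant convex functions we use are the max filters of Cahill et al. (2022). Lemma 1 is a truncated reverse Poincaré inequality, of the kind used in optimal transport by Delalande and Mérigot (2023). Deriving near-invariance from small entropy increments follows Kaimanovich and Vershik (1983). Writing every group element as a product of two good ones is the self-correction idea of Blum et al. (1993). The auxiliary covering bound uses the cube construction of Erdős and Rényi (1965) and Babai and Szemerédi (1984). Theorem 3 uses Lindeberg's replacement method.

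## 6 Discussion and Conclusion

Invariant pairs can specify an arbitrary compact symmetry well enough to protect against every shift it generates. The learner needs neither the transformations nor pairs near the test inputs.

Several gaps remain. Our bounds on pair count are nearly $d^2$ from below and $d^6$ from above. We do not know whether the square-root dependence on noise is necessary, or whether a constant fraction of outliers can be tolerated. The stable features are nonlinear, but the group must act orthogonally on the fixed features. Theorem 2 also needs anchors with a density, so its pair assumptions do not contain those of GRIT. Whether pretrained features approximately meet these conditions is an empirical question that we have not studied.

## Appendix A: Proofs and Technical Details

Auxiliary symbols are local to each proof, and nearest points in compact sets are chosen measurably. For $r\le1$, volume comparison shows that an $r$-separated subset of the operator-norm unit ball has at most $(3/r)^{d^2}$ elements. Hence every group $H$ has an $r$-net of at most this size. Balls of equal radius in $H$ have equal Haar measure, so

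$$
\mu_H\{h:\|h-I\|\le r\}\ge(r/3)^{d^2}.\tag{A.1}
$$

### A.1 From orbit error to target risk

**Proof of Proposition 1.** We compare the learned and true poolings of each score. Put $\alpha=\Lambda\Delta(G,\widehat G)$, so that $|f^{\widehat G}-f^G|\le\alpha$ on $B$ for every $f\in\mathcal F$. The loss is 1-Lipschitz in the score. Also $R_{\breve q}(f^G)=R_p(f^G)$, because $f^G$ depends only on the orbit. Write $\widehat f=f_0^{\widehat G}$. For any $f\in\mathcal F$,

$$
\begin{aligned}
R_{\breve q}(\widehat f)&\le R_p(f_0^G)+\alpha\le R_n(f_0^{\widehat G})+\Gamma_n+2\alpha\\
&\le R_n(f^{\widehat G})+\Gamma_n+2\alpha\le R_p(f^G)+2\Gamma_n+3\alpha .
\end{aligned}
$$

Add the bridge term and take the infimum over $f$. ∎

### A.2 From typical orbits to most of every orbit

**Lemma 1 (Gradients of nearby convex functions).** Let $\rho$ satisfy Assumption 2(a). If $\varphi,\psi:\mathbb R^d\to\mathbb R$ are convex and 1-Lipschitz, then for every $t>0$,

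$$
\int_{\{|\varphi-\psi|\le t\}}|\nabla\varphi-\nabla\psi|^2\,d\rho\le4Jt .
$$

*Proof.* We integrate by parts and use convexity to control the second derivatives. Fix $t'>t$. Choose a smooth nondecreasing $\chi$ with bounded derivative, $|\chi|\le t'$, and $\chi'=1$ on $[-t,t]$.

Suppose first that $\varphi,\psi$ are smooth, and put $f=\varphi-\psi$. Then

$$
\chi'(f)|\nabla f|^2=\operatorname{div}(\chi(f)\nabla f)-\chi(f)\operatorname{div}\nabla f .
$$

The first term on the right integrates to at most $2Jt'$. Convexity gives $|\operatorname{div}\nabla f|\le\operatorname{div}(\nabla\varphi+\nabla\psi)$, whose integral is at most $2J$. Thus

$$\int\chi'(f)|\nabla f|^2\,d\rho\le4Jt'.$$

Mollification preserves convexity and the Lipschitz bound, and the mollified gradients converge almost everywhere. Since $\rho$ has a density, dominated convergence extends this inequality to general $\varphi,\psi$. Restrict the integral to $\{|f|\le t\}$ and let $t'\downarrow t$. ∎

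**Lemma 2 (Transfer to a prescribed orbit).** Let $w$ be a random orthogonal matrix, independent of $x\sim\rho$, such that $wg$ has the law of $w$ for each $g\in G$. For every unit vector $z$ and all $s,t>0$,

$$
\mathbb P(d_G(wz,z)>s)\le\mathbb P(d_G(wx,x)>t)+\frac{4Jt}{s^2}.
$$

*Proof.* We apply Lemma 1 to the support function of the orbit. Let $\varphi(x)=\max_{g\in G}\langle x,gz\rangle$. This function is convex, 1-Lipschitz, and $G$-invariant, so $|\varphi(wx)-\varphi(x)|\le d_G(wx,x)$. Every maximizing vector $gz$ is a subgradient. Hence $\nabla\varphi(x)\in Gz$ wherever the gradient exists, which is almost everywhere.

Fix $w$ and set $\psi(x)=\varphi(wx)$. For almost every $x$,

$$
|\nabla\varphi(x)-\nabla\psi(x)|=|w\nabla\varphi(x)-\nabla\varphi(wx)|\ge d_G(w\nabla\varphi(x),z).
$$

Apply Lemma 1 and Markov's inequality, and then average over $w$. This gives

$$
\mathbb P\big(d_G(w\nabla\varphi(x),z)>s,\ d_G(wx,x)\le t\big)\le4Jt/s^2 .
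$$

Conditional on $x$, we have $\nabla\varphi(x)=gz$ for a fixed $g\in G$. Therefore $w\nabla\varphi(x)$ has the law of $wz$, which proves the claim. ∎

### A.3 Orbit rigidity

**Proof of Theorem 1(i).** We construct a matrix that sends a prescribed $z$ close to both $Gz$ and $G(uz)$.

Let $g_0,\dots,g_N$ be Haar in $G$. Let $v$ be Haar in $O(d)$ conditioned on $\|v-I\|\le r$. Take these variables and $x\sim\rho$ independent, and define

$$
w_0=vg_0,\qquad w_i=v\,g_i\,u\,g_{i-1}\cdots u\,g_0\quad(1\le i\le N).
$$

Each $w_i$ has a right-$G$-invariant law. Moreover, $w_{i+1}$ has the law of $w_iug$ for an independent Haar element $g$.

**Step 1: the walk nearly preserves typical orbits.** Put $x_0=x$ and $x_{i+1}=ug_ix_i$. Choose $\gamma_i\in G$, as a function of $(x,x_i)$, such that $|x_i-\gamma_ix|=d_G(x_i,x)$. Then

$$
d_G(x_{i+1},x)\le d_G(x_i,x)+d_G(ug_i\gamma_ix,x).
$$

Since $g_i$ is independent of $(x,\gamma_i)$, the pair $(x,g_i\gamma_i)$ has law $\rho\otimes\mu_G$. The last term therefore exceeds $r$ with probability at most $1/(10N)$. Also $w_ix=vg_ix_i$ and $|x_i|\le1$, so $d_G(w_ix,x)\le r+d_G(x_i,x)$. A union bound gives

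$$
\mathbb P(d_G(w_ix,x)>2Nr)\le1/10\qquad(0\le i\le N).
$$

Apply Lemma 2 with $t=2Nr$ and $s=\sqrt{80JNr}$. For every unit vector $z'$ and every $i\le N$,

$$
\mathbb P(d_G(w_iz',z')\le s)\ge4/5 .\tag{A.2}
$$

**Step 2: one averaging step changes the law by little.** Let $P_i$ be the density of $w_i$ with respect to $\mu_{O(d)}$, and put $E_i=\int P_i\log P_i$. Each $P_i$ is a mixture of right translates of the density of $v$. By (A.1), $P_i\le(3/r)^{d^2}$, so $0\le E_i\le N/2$. Hence there is an $i<N$ with $E_i-E_{i+1}\le1/2$. Fix this index.

Let $P_i'$ be the density of $w_iu$. It is a translate of $P_i$, so $\int P_i'\log P_i'=E_i$. Its average over right translations by $G$ is $P_{i+1}$. Since $\log P_{i+1}$ is invariant under these translations,

$$
\operatorname{KL}(P_i'\,\|\,P_{i+1})=E_i-\int P_i'\log P_{i+1}=E_i-E_{i+1}\le1/2 .
$$

By Pinsker's inequality, the laws of $w_iu$ and $w_{i+1}$ are within total variation distance $1/2$.

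**Step 3: two events intersect.** Fix a unit vector $z$ and define

$$
A=\{w:d_G(wz,z)\le s\},\qquad A'=\{w:d_G(wz,uz)\le s\}.
$$

By (A.2), $\mathbb P(w_{i+1}\in A)\ge4/5$, so Step 2 gives $\mathbb P(w_iu\in A)\ge3/10$. By (A.2) with $z'=uz$, we have $\mathbb P(w_iu\in A')\ge4/5$. These two probabilities sum to more than one, so $A\cap A'$ is nonempty. The triangle inequality gives $d_G(uz,z)\le2s\le18\sqrt{JNr}$. ∎

**Proof of Theorem 1(ii).** We apply part (i) to most elements of $H$ and then multiply. The claim is trivial if $r>1/2$, because $\Delta\le2$. Assume $r\le1/2$.

Choose $\gamma\in H$, as a function of $(x,g)$, such that $|gx-\gamma x|=d_H(gx,x)$. Then

$$
d_G(hgx,x)\le d_H(gx,x)+d_G(h\gamma x,x),
$$

and $(x,h\gamma)\sim\rho\otimes\mu_H$. Hence $\mathbb P(d_G(hgx,x)>2r)\le1/(30N)$.

By Markov's inequality, there is a set $E\subseteq H$ of measure at least $2/3$ whose elements satisfy the hypothesis of (i) with $2r$ in place of $r$. Thus $D_G\le18\sqrt{2JNr}$ on $E$. For every $h\in H$, the sets $E$ and $hE^{-1}$ intersect, so $h$ is a product of two elements of $E$. Subadditivity gives

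$$D_G(h)\le36\sqrt{2JNr}\le51\sqrt{JNr}.$$

Exchanging $G$ and $H$ completes the proof. ∎

### A.4 Uniform concentration and the MOT guarantee

A crude covering bound is enough for uniformity over groups.

**Lemma 3 (A finite family of representatives).** For $s\in(0,1)$, there is a family $\mathcal N$ of groups with $\log|\mathcal N|\le Cd^4\log^2(3d/s)$ and the following property. Every group $H$ has a representative $H_0\in\mathcal N$ such that $|d_H-d_{H_0}|\le s$ on $B\times B$, and such that $\mu_H$ and $\mu_{H_0}$ can be coupled at distance at most $2s$ almost surely.

*Proof.* We describe each group by a short list of rounded generators. Put $a=s/6$, $b=(a/3)^{d^2}$, and $m=\lceil2\log_2(1/b)\rceil$. By (A.1), the set $A_0=\{h\in H:\|h-I\|\le a\}$ has measure at least $b$.

For measurable $A\subseteq H$ and Haar $h$, Fubini's theorem gives $\mathbb E\,\mu_H((A\cup hA)^c)=\mu_H(A^c)^2$. We can therefore choose $h_1,\dots,h_m\in H$ so that the sets $A_i=A_{i-1}\cup h_iA_{i-1}$ satisfy

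$$
\mu_H(A_m^c)\le(1-b)^{2^m}\le e^{-1/b}<b .
$$

Every translate $hA_0$ then meets $A_m$. Thus every $h\in H$ is within $2a$ of a word $h_m^{e_m}\cdots h_1^{e_1}$ with $e_i\in\{0,1\}$.

Round each $h_i$ to a fixed $(a/m)$-net of $O(d)$. Each word moves by at most $a$, so two groups with the same rounded list are within Hausdorff distance $6a=s$. There are at most $(3m/a)^{md^2}$ lists. Choosing one group for each list that occurs gives $\mathcal N$, its size bound, and the comparison of orbit distances.

For the coupling, draw $h\sim\mu_H$ and $h_0\sim\mu_{H_0}$ independently. Let $h^*\in H_0$ be nearest to $h$, and let $h_0^*\in H$ be nearest to $h_0$. Then $hh_0^*\sim\mu_H$ and $h^*h_0\sim\mu_{H_0}$, and both are within $s$ of $hh_0$. ∎

**Proof of Theorem 2.** Screening supplies one hypothesis of Theorem 1(ii), and minimality supplies the other. Call an index *good* if it satisfies the two bounds in Assumption 3. On good indices $d_G(z_j,z_j')\le2\nu$, so $G\in\mathcal V$.

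**Step 1: one event for all groups.** Take $\mathcal N$ from Lemma 3 with $s=\nu$. For $H_0\in\mathcal N$, define three statistics of a clean pair $(x,x')$:

$$
\begin{aligned}
Y_1&=\mathbf 1\{d_{H_0}(x,x')>5\nu\},\\
Y_2&=\mu_G\{g:d_{H_0}(gx,x)>6L\nu\},\\
Y_3&=\mu_{H_0}\{h:d_G(hx,x)>13L\nu\}.
\end{aligned}
$$

Bars denote averages over the clean sample. Any $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. By exponential Markov inequalities, each of

$$
\overline Y\le2\,\mathbb EY+\beta,\qquad \mathbb EY\le2\,\overline Y+\beta
$$

fails with probability at most $e^{-k\beta/2}$. By the choice of $k$, with probability at least $1-\eta$ both hold for all three statistics and all $H_0\in\mathcal N$. We work on this event, which does not depend on the noise.

**Step 2: every screened group explains typical $G$-orbits.** Let $H\in\mathcal V$ have representative $H_0$. For all but $2\beta k$ indices, $d_H(x_j,x_j')\le4\nu$, and hence $d_{H_0}(x_j,x_j')\le5\nu$. Thus $\overline Y_1\le2\beta$ and $\mathbb EY_1\le5\beta$.

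Consider the path in Assumption 2(b). Except with probability $5L\beta+\beta$, every step has $d_{H_0}$-length at most $5\nu$ and the endpoint is within $\nu$ of $gX_0$. The triangle inequality gives $\mathbb EY_2\le6L\beta$. Consequently,

$$
\mathbb P_{x\sim\rho,\,g\sim\mu_G}\big(d_H(gx,x)>7L\nu\big)\le6L\beta .\tag{A.3}
$$

**Step 3: the true group is minimal.** For the same $H$ and every good index,

$$
d_H(gz_j,z_j)\le d_{H_0}(gx_j,x_j)+3\nu .
$$

Therefore $\widehat e(G,H)\le\overline Y_2+\beta\le14L\beta$. This holds for all $H\in\mathcal V$, so a minimal group exists.

**Step 4: a minimal group adds little.** Let $\widehat G$ be minimal, with representative $H_0$. Since $G\in\mathcal V$, we have $\widehat e(\widehat G,G)\le14L\beta$. Couple $h\sim\mu_{\widehat G}$ and $h_0\sim\mu_{H_0}$ within distance $2\nu$. On good indices,

$$
d_G(h_0x_j,x_j)\le d_G(hz_j,z_j)+4\nu .
$$

Hence $\overline Y_3\le15L\beta$ and $\mathbb EY_3\le31L\beta$. Using the coupling again gives

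$$
\mathbb P_{x\sim\rho,\,h\sim\mu_{\widehat G}}\big(d_G(hx,x)>15L\nu\big)\le31L\beta .\tag{A.4}
$$

**Step 5: rigidity.** Put $r=15L\nu$. If $r>1$, the claimed bound follows from $\Delta\le2$. Otherwise $N\ge2d^2\log(3/r)$ and $31L\beta\le1/(60N)$. By (A.3) with $H=\widehat G$ and by (A.4), Theorem 1(ii) applies. It gives

$$
\Delta(G,\widehat G)\le51\sqrt{15JLN\nu}\le200\sqrt{JLN\nu}.\qquad∎
$$

## Appendix B: Statistical and Computational Limits

### B.1 Pair count

**Proof of Proposition 2.** We construct $e^{cd^2}$ separated groups such that each noisy pair carries only logarithmic information about the choice.

Put $m=\lfloor d/3\rfloor$. By volume comparison, the operator-norm unit ball of $\mathbb R^{(d-m)\times m}$ contains at least $2^{m(d-m)}$ matrices at pairwise distances greater than $1/2$. For each such matrix $A$, let $U=\{(v,Av):v\in\mathbb R^m\}$ and $G_U=O(U)\times O(U^\perp)$.

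Take distinct $A,A'$ with graphs $U,U'$. The distance from $(v,Av)$ to $U'$ is at least $|(A-A')v|/\sqrt2$, while $|(v,Av)|\le\sqrt2|v|$. Thus some unit $z\in U$ has $|P_{U'^\perp}z|>1/4$, where $P$ denotes orthogonal projection. Choose a unit vector $e$ orthogonal to $U+U'$. The point $P_{U'}z+|P_{U'^\perp}z|e$ lies in $G_{U'}z$ and has distance greater than $1/4$ from $U\supseteq G_Uz$. Hence $\Delta(G_U,G_{U'})>1/4$.

Define $\theta_U(x)=\arccos(|P_Ux|/|x|)$. Partition $[0,\pi/2]$ into at most $3/\nu$ intervals of length at most $\nu$. Given the anchor $x$, draw the observed partner $z'$ uniformly on the sphere of radius $|x|$, conditioned on $\theta_U(z')$ lying in the same interval as $\theta_U(x)$. Rescaling the $U$ and $U^\perp$ components of $z'$ gives a uniform point of $G_Ux$ within distance $\nu$. This is therefore a valid noisy Haar pair.

Compare it with the reference law in which $z'$ is uniform on the same sphere without conditioning. This law does not depend on $U$. The relative entropy of the pair with respect to it equals the entropy of the interval containing $\theta_U(x)$, which is at most $\log(3/\nu)$.

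For uniform $U$ in our family, the sample thus has mutual information at most $k\log(3/\nu)$ with $U$. An estimate with error at most $1/8$ identifies $U$. Fano's inequality gives

$$
k\log(3/\nu)+\log2\ge\tfrac23\,m(d-m)\log2.\qquad∎
$$

### B.2 Fixed Gaussian noise

**Proof of Proposition 3.** Gaussian noise hides the difference between a circle and a regular polygon. Put

$$
b=\log(10k),\qquad s=\min\{1,\sigma\sqrt b\},\qquad M=\lceil2b/s\rceil\le3b/s .
$$

Let $G_0=SO(2)$ and let $G_1$ be its subgroup of order $M$. Then $\Delta(G_0,G_1)=2\sin(\pi/(2M))\ge2/M$.

Fix an anchor with norm $a\le1$ and angle $\theta_0$. Let $\gamma_\theta$ be the density of $\mathcal N(a(\cos\theta,\sin\theta),\sigma^2I)$, and expand $\gamma_\theta=\sum_{n\in\mathbb Z}c_ne^{in\theta}$. At each point, the density extends to an entire periodic function of $\theta$. The imaginary part of the mean at $\theta\pm is$ has norm $a\sinh s$, so

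$$
\|\gamma_{\theta\pm is}\|_{L^1}=\exp\Big(\frac{a^2\sinh^2s}{2\sigma^2}\Big)\le e^{s^2/\sigma^2}\le e^b .
$$

Shifting the contour gives $\|c_n\|_{L^1}\le e^{b-|n|s}$.

The partner has density $c_0$ under $G_0$ and density $\sum_jc_{jM}e^{ijM\theta_0}$ under $G_1$. Their total variation distance is at most

$$\sum_{j\ge1}e^{b-2jb}\le\sum_{j\ge1}e^{-jb}\le\frac1{9k}.$$

The two sample laws are therefore within $1/9$. An estimate cannot be at distance less than $1/M$ from both groups. Under one of them, its error is at least $1/M\ge s/(3b)$ with probability at least $4/9$. ∎

### B.3 Hardness of producing one augmentation

**Proof of Proposition 4.** We build pairs that appear valid for two independently chosen groups, and a point at which the groups share no nontrivial augmentation. Suppose the algorithm exists. Throughout, $n$ is large, and rounding to polynomially many bits is absorbed into the noise.

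**Step 1: the groups.** Put $m=n+n^2$ and $d=2m$, and identify $\mathbb R^d$ with $\mathbb C^m$. Let $\mathbb T=\mathbb R/\mathbb Z$, and write $|\cdot|_{\mathbb T}$ for distance to zero. For $v\in\mathbb T^m$, let $T_v=\operatorname{diag}(e^{2\pi iv_l})$. For $S\in\{0,1\}^{n^2\times n}$, define

$$
A_S=\{(a,Sa)/K:\ a\in\mathbb Z_K^n\}\subset\mathbb T^m .
$$

Let $G_S$ be generated by $\{T_v:v\in A_S\}$ and complex conjugation.

Use the LWE assumption with exponent $2b+1$. An *$S$-sample* is $(a,Sa+e)/K$ plus an independent uniform vector in $[0,1/K)^m$, where $a$ is uniform and $e$ has independent LWE errors. For uniform hidden $S$, a hybrid argument over the rows shows that $S$-samples are indistinguishable from uniform points of $\mathbb T^m$. Each $S$-sample $v$ has an underlying uniform point $v^\circ\in A_S$ with

$$\|T_v-T_{v^\circ}\|\le4\pi n^{-2b-1}\le d^{-b}.$$

**Step 2: the pairs.** Given $v,v'\in\mathbb T^m$, choose $\theta$ uniformly among the solutions of $2\theta=v'-v$. Let $R$ be the vector of coordinate moduli of an independent uniform point of $B$. The anchor is $x=T_\theta R$. The partner is

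$$
T_vx=T_{v'}\bar x,
$$

conjugated with probability $1/2$.

Draw $S,S'$ independently and uniformly. We consider three ways of generating the independent inputs $(v,v')$:

- (I) $v$ is an $S$-sample and $v'$ is uniform.
- (II) $v$ is uniform and $v'$ is an $S'$-sample.
- (III) $v$ is an $S$-sample and $v'$ is an $S'$-sample.

In (I), $x$ is uniform on $B$ and independent of $v$, so we obtain noisy Haar pairs for $G_S$. In (II), $x$ is uniform and independent of $v'$, so we obtain noisy Haar pairs for $G_{S'}$.

**Step 3: a checkable consequence of success.** Run the algorithm with $z=(1,\dots,1)/\sqrt m$. Its orbit under $G_S$ is $\{T_vz:v\in A_S\}$. With probability $1-o(1)$, no row of $S$ is zero. The orbit then has mean zero, so it contains a point at distance at least $\sqrt2$ from $z$.

Let $\vartheta\in\mathbb T^m$ be the phases of the output. A successful output is within $d^{-2}$ of $T_vz$ for some $v\in A_S$, which implies $|\vartheta_l-v_l|_{\mathbb T}\le n^{-3}$ for all $l$. Also $|v_i|_{\mathbb T}>1/(10n)$ for some $i\le n$. Otherwise all coordinates of $v$ would be within $1/10$ of zero, and the output would be within $2\pi/10+d^{-2}<1$ of $z$. Success therefore implies the event

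$$
\mathcal E_S:\qquad\max_{i\le n}|\vartheta_i|_{\mathbb T}\ge\frac1{20n},\qquad\max_{l\le n^2}\Big|\vartheta_{n+l}-\sum_{i\le n}S_{li}\vartheta_i\Big|_{\mathbb T}\le\frac2{n^2}.
$$

In (I), this event has probability at least $2/3-o(1)$. A distinguisher can draw $S$ itself, use its challenge samples as the $v'$, and test $\mathcal E_S$. By LWE, the same lower bound holds in (III). Comparing (II) with (III) gives this bound for $\mathcal E_{S'}$ as well. Thus, in (III), both events hold with probability at least $1/3-o(1)$.

**Step 4: the two events are incompatible.** Suppose both hold, and round $(\vartheta_1,\dots,\vartheta_n)$ to the grid of mesh $n^{-3}$. The rounded point $\omega$ has a coordinate with $|\omega_i|_{\mathbb T}>10n^{-2}$. It also satisfies $|\langle S_l-S_l',\omega\rangle|_{\mathbb T}\le5n^{-2}$ for every row $l$.

Fix a grid point with such a coordinate $i$. Flipping $S_{li}$ changes the $l$th inner product by $\pm\omega_i$, so each row satisfies its inequality with probability at most $1/2$. The rows are independent. Hence a suitable grid point exists with probability at most $n^{3n}2^{-n^2}=o(1)$. This contradicts Step 3. ∎

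## Appendix C: Small Transformations

**Proof of Theorem 3.** Regression matches the first two moments of one true step. We then replace the true steps by fitted steps one at a time.

**Step 1: estimating the moments.** For $g\sim\kappa$, define

$$
a(z)=\mathbb E(g-I)z,\qquad Q(z)=\mathbb E\,(g-I)zz^\top(g-I)^\top .
$$

These are homogeneous polynomials of degrees one and two. Independence gives $\mathbb E[\delta\mid z]=a(z)$ and $\mathbb E[\delta\delta^\top\mid z]=Q(z)+\operatorname{Cov}(\xi)$. The noise therefore changes only the intercept of the population regression.

Every entry in the empirical normal equations has variance at most $C(1+\sigma^4)/k$, and the population design matrix is at least $\lambda I$. By Chebyshev's inequality, $k=\operatorname{poly}(d,1/t,1/\lambda,1+\sigma)$ pairs ensure, with probability $0.9$,

$$
\sup_{|z|=1}\big(|\widehat a(z)-a(z)|+\|\widehat Q(z)-Q(z)\|_F\big)\le t^3/d .
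$$

For unit $z$, the matrix $S=Q-aa^\top$ is positive semidefinite and has trace at most $t^2$. Taking the positive semidefinite part is a contraction in Frobenius norm. Hence $\|\widehat S-S\|_F\le Ct^3/d$ and $\operatorname{tr}\widehat S\le Ct^2$. The fitted increment thus satisfies

$$
|\zeta|\le Ct,\qquad|\mathbb E\zeta-a(z)|+\|\mathbb E\zeta\zeta^\top-Q(z)\|_F\le Ct^3/d .\tag{C.1}
$$

For sufficiently small $c$, both $\zeta$ and $(g-I)z$ have norm at most $1/2$.

**Step 2: replacing the steps.** Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, and let $f_*$ be its convolution with $\mathcal N(0,\varepsilon^2I/d)$. Then $|f_*-f|\le\varepsilon$. The first three derivatives of $f_*$ have multilinear operator norms at most $Cd/\varepsilon^2$. Define

$$
F_j(x)=\mathbb E\,f_*(g_j\cdots g_1x/|x|),\qquad g_1,\dots,g_j\sim\kappa\text{ independent}.
$$

The $g_i$ are orthogonal, and normalization has derivatives bounded by absolute constants on $|x|\ge1/2$. Thus the first three derivatives of $F_j$ are at most $Cd/\varepsilon^2$ there, uniformly in $j$.

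For unit $z$, we have $F_{j+1}(z)=\mathbb EF_j(z+(g-I)z)$. A second-order Taylor expansion at $z$, together with (C.1), gives

$$
|\mathbb EF_j(z+\zeta)-F_{j+1}(z)|\le Cd\,t^3/\varepsilon^2 .
$$

Normalizing $z+\zeta$ does not change $F_j$. If $Z_\ell$ is the fitted walk started at $z$, telescoping yields

$$
|\mathbb Ef_*(Z_\ell)-F_\ell(z)|\le Cd\,\ell t^3/\varepsilon^2\le\varepsilon .
$$

Replacing $f_*$ by $f$ on both sides costs $2\varepsilon$. Replacing the product $g_\ell\cdots g_1$ by a Haar element costs $\varepsilon$. Hence

$$
\Big|\mathbb Ef(Z_\ell)-\int f(gz)\,d\mu_G(g)\Big|\le4\varepsilon
$$

for every unit $z$ and every 1-Lipschitz $f$. This is the Wasserstein bound. The algorithm uses one least-squares fit and $\ell$ eigendecompositions, which gives the stated running time. ∎
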